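# EIGENVALUE ESTIMATION IN QUANTUM HOMODYNE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

*Abstract:* The eigenvalues of a density matrix describe how mixed a quantum state is, and guarantees for them are usually deduced from a spectral norm bound on a density matrix estimator. This paper determines, up to logarithmic factors, the minimax rate in supremum norm for estimating all the eigenvalues from $n$ ideal homodyne measurements with uniformly random phases. Under the decay condition of Wang and Xu (2015), with any exponent $\alpha>0$ and no sparsity assumption, the rate is $n^{-\alpha/(2\alpha+1)}$, and one estimator attains it for all $\alpha$. For states with fewer than $p$ photons, $p\ge2$, the rate is $\min\{1,\sqrt{p/n}\}$. When $\alpha>1/2$ and $\alpha\ne1$, the eigenvalue rate is polynomially faster than the spectral norm rate of every density matrix estimator.

*Key words and phrases:* Adaptive estimation, density matrix, eigenvalue, minimax lower bound, quantum tomography, spectral norm.

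## 1. Introduction

An experimenter who prepares a state of light often needs to know how many pure states it mixes, and with what weights. These weights are the eigenvalues of the density matrix. Homodyne detection does not measure them directly. The standard approach is to estimate the whole matrix and invoke Weyl's inequality, which bounds the error in each eigenvalue by the spectral norm of the matrix error.

Artiles, Gill, and Guţă (2005) established consistency of density matrix estimators for homodyne data. Guţă and Artiles (2007) and Butucea, Guţă, and Artiles (2007) obtained minimax results for the Wigner function. Wang and Xu (2015), motivated in part by eigenvalues, studied the spectral norm. Under a decay condition with exponent $\alpha$ and a sparsity condition with exponent $\delta$, their threshold estimator has rate $n^{-2\alpha(1-\delta)/(4\alpha+1-\delta)}$ up to logarithms. They left open optimality and the data-driven choice of the truncation size. For states with fewer than $p$ photons, the variance bound in Gandhari et al. (2022) gives a spectral norm error of order $p^{7/6}\sqrt{\log p/n}$; see also Becker et al. (2022).

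Estimating a spectrum without estimating the state has been studied in finite dimensions, with freely chosen measurements and total variation loss. In that setting Pelecanos et al. (2025, 2026) saved logarithmic factors over full tomography; see also Bakshi, Singh, and Tan (2026) and Fanizza, O'Donnell, and Wadhwa (2026). Those results do not cover homodyne data.

This paper shows how far the eigenvalue guarantee of Wang and Xu (2015) can be improved under their decay condition. We prove a lower bound of order $n^{-\alpha/(2\alpha+1)}$ and construct an adaptive estimator that attains it, both up to logarithms. We also show that for $\alpha>1/2$, $\alpha\neq1$, no spectral norm bound followed by Weyl's inequality can give this rate. The estimator rests on a general result for random matrices, in which the usual matrix variance is replaced by a smaller quantity.

Section 2 reviews the model. Section 3 gives the estimators and the theorems. Section 4 describes the states behind the eigenvalue lower bounds, and Section 5 concludes. All proofs are in the Appendix.

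## 2. Brief Review on Homodyne Tomography

A state $\rho$ is a positive semi-definite operator of unit trace on $L^2(\mathbb R)$. We identify it with its matrix in the basis of Hermite functions $e_0,e_1,\ldots$, indexed by photon number. Write $A^*$ for the adjoint of $A$ and $\bar A$ for its entrywise conjugate. Let $\|A\|_2$ be the spectral norm, $\|A\|_F$ the Frobenius norm, and $\|A\|_1=\sup_l\sum_j|A_{jl}|$.

Let $\mathbf X_\phi=\mathbf U\cos\phi+\mathbf V\sin\phi$, where $\mathbf U$ and $\mathbf V$ are position and momentum. For $u=\sum u_je_j$ put $u(x,\phi)=\sum u_je_j(x)e^{-ij\phi}$. The map $u\mapsto u(\cdot,\phi)$ is unitary and turns $\mathbf X_\phi$ into multiplication by $x$. Define $h_A$, linearly in $A$, by
$$h_{uw^*}(x,\phi)=u(x,\phi)\overline{w(x,\phi)}.$$
The data are $n$ independent pairs $(X_k,\phi_k)$ with density $h_\rho$ relative to $d\mu=dx\,d\phi/\pi$ on $\mathbb R\times[0,\pi]$.

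We use three standard facts (see Holevo (1982) and Leonhardt (1997)). First, the function $\chi_A(t,\phi)=\mathrm{Tr}(Ae^{it\mathbf X_\phi})=\int e^{itx}h_A(x,\phi)\,dx$ satisfies
$$\int_0^\pi\!\!\int|\chi_A(t,\phi)|^2\,|t|\,dt\,d\phi=2\pi\|A\|_F^2.\tag{2.1}$$
Second, Mehler's formula states that, for $|\zeta|<1$,
$$\mathcal M_\zeta(x,y)=\sum_j\zeta^je_j(x)e_j(y)=\frac{\exp\Big\{-\frac{1-\zeta}{1+\zeta}\frac{(x+y)^2}{4}-\frac{1+\zeta}{1-\zeta}\frac{(x-y)^2}{4}\Big\}}{\sqrt{\pi(1-\zeta^2)}}.\tag{2.2}$$
Hence the thermal state $\sigma_r=(1-r)\,\mathrm{diag}(r^j)$ yields a centered normal density with variance $(1+r)/(2-2r)$.

Third, for real $a$ the coherent vector $\psi_a$ has coefficients $\psi_{a,j}=e^{-a^2/4}(a/\sqrt2)^j/\sqrt{j!}$. It satisfies $\langle\psi_a,\psi_b\rangle=e^{-(a-b)^2/4}$ and
$$\psi_a(x,\phi)=\pi^{-1/4}\exp\Big\{-\tfrac12(x-a\cos\phi)^2-ia\sin\phi\,\big(x-\tfrac a2\cos\phi\big)\Big\}.\tag{2.3}$$

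## 3. Eigenvalue Estimation

### 3.1. Eigenvalues and pattern functions

Let $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\cdots$ be the eigenvalues of $\rho$. Finite lists are padded with zeros. The loss is
$$\ell(\hat\lambda,\rho)=\sup_{j\ge1}|\hat\lambda_j-\lambda_j(\rho)|.$$
Let $P_p$ be the projection onto $e_0,\ldots,e_{p-1}$, and let $\rho_p=P_p\rho P_p$. The $p\times p$ Hermitian matrix of pattern functions is
$$K(x,\phi)=\frac12\int|t|\,e^{-itx}P_pe^{it\mathbf X_\phi}P_p\,dt.\tag{3.1}$$
By polarizing (2.1), $K_k=K(X_k,\phi_k)$ has mean $\rho_p$. Wang and Xu (2015) threshold the average of the $K_k$. We work with their products.

### 3.2. Estimation

The first two steps below apply to any i.i.d. Hermitian $p\times p$ matrices $K_1,\ldots,K_n$, given a number $v\ge1$ such that
$$\|E(K_1\otimes\bar K_1)\|_2\le v.\tag{3.2}$$
The constants $c_0,c_1,c_2$ are universal and sufficiently large.

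*Step 1: count the eigenvalues above a level.* Put $\nu=n/2$ and $\varepsilon=c_0\sqrt{v/\nu}$. Draw an independent Poisson variable $N$ with mean $\nu$, and return zeros if $N>n$. Otherwise let
$$Z(t)=\frac1{N!}\sum_{\varsigma}\mathrm{Tr}\prod_{k=1}^N\Big(I+\frac{it}{\nu}K_{\varsigma(k)}\Big),\tag{3.3}$$
where $\varsigma$ runs over the permutations of $1,\ldots,N$. For $j\le p$ set
$$\hat F(y)=\frac p2+\frac1\pi\int_0^\infty\frac{e^{-\varepsilon^2t^2/2}}{1+\varepsilon^2t^2}\,\mathrm{Im}\{e^{-ity}Z(t)\}\frac{dt}t,\qquad\tilde\lambda_j=\int_0^1 1\{\hat F(y)>j-\tfrac12\}\,dy.\tag{3.4}$$
The statistic $\hat F(y)$ estimates a smoothed count of the eigenvalues above $y$. The proof shows that $p^2n$ random permutations may replace the full average in (3.3).

*Step 2: take medians.* Form $g$ disjoint groups of $\lfloor n/g\rfloor$ observations, where $g$ is the least odd integer above $3\log(2p)$. Let $\hat\lambda_j$ be the median of the $g$ values of $\tilde\lambda_j$. Return zeros if $g>n$.

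*Step 3: choose the truncation size.* For homodyne data with $n\ge30$, compute $\hat\lambda^{(p)}$ for each $p\le n$. Here use $v=c_1p\log(2p)$, and let $g$ be the least odd integer above $6\log n$. Put
$$\check\lambda_j=\max_{p\le n}\big(\hat\lambda_j^{(p)}-\varpi_p\big)_+,\qquad\varpi_p=c_2\sqrt{p/n}\,\log^2n.\tag{3.5}$$

Products over distinct observations were used to estimate spectral moments by Kong and Valiant (2017) and Pelecanos et al. (2025). For low-rank signals with independent noise entries, Chen, Cheng, and Fan (2021) and Bao et al. (2026) reduce eigenvalue bias through asymmetry. Rule (3.5) is a one-sided form of the method of Lepski (1990).

### 3.3. Asymptotic theory

The conditions of Wang and Xu (2015) are as follows.

**A1.** $\|\rho-\rho_p\|_1\le Mp^{-\alpha}$ for all $p\ge1$.

**A2.** $\max_{j<p}\sum_{l<p}|\rho_{jl}|^\delta\le M'\log(2p)$ for all $p\ge1$, where $0\le\delta<1$.

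In A2 we have taken their slowly growing factor to be logarithmic. Let $\mathcal R(\alpha,M)$ be the class of states satisfying A1, and let $\mathcal S_p$ be the class of states with $\rho=\rho_p$. The positive constants $c$ and $C$ may change from line to line. They are universal, except that they may depend on $(\alpha,M)$ in statements about $\mathcal R(\alpha,M)$.

The first theorem needs only second moments, and it assumes neither low rank nor an eigengap.

**Theorem 1.** *Let $K_1,\ldots,K_n$ be i.i.d. Hermitian $p\times p$ matrices with finite second moments. Suppose that $0\le EK_1\le I$ and that (3.2) holds with a known $v\ge1$. Then*
$$E\max_j|\hat\lambda_j-\lambda_j(EK_1)|\le C\sqrt{v/n}\,\log^{3/2}(2p).$$

The spectral norm error of a sample mean is governed by $\|EK_1^2\|_2$. By the Cauchy–Schwarz inequality the left side of (3.2) is never larger, and it can be much smaller. For example, let $K=e_0\xi^*+\xi e_0^*$ with $\xi$ standard normal on the other $p-1$ coordinates. The two quantities are then $p-1$ and $\sqrt{p-1}$. Pattern functions show a similar imbalance between rows.

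**Theorem 2.** *Let $\rho$ be any state.*

*(a) The matrices (3.1) satisfy (3.2) with $v=c_1p\log(2p)$. Consequently*
$$E\,\ell(\hat\lambda,\rho_p)\le C\sqrt{p/n}\,\log^2(2p).$$

*(b) For $n\ge30$, with probability at least $1-1/n$,*
$$0\le\lambda_j(\rho)-\check\lambda_j\le\min_{p\le n}\{\|\rho-\rho_p\|_2+2\varpi_p\}\quad\text{for all }j.$$
*In particular, for all $\alpha,M>0$,*
$$\sup_{\rho\in\mathcal R(\alpha,M)}E\,\ell(\check\lambda,\rho)\le C\Big(\frac{\log^4n}{n}\Big)^{\alpha/(2\alpha+1)}.$$

Thus the $\check\lambda_j$ are also simultaneous lower confidence bounds, valid for every state. The next theorem shows that only the logarithms in these rates can be improved. Infima are over all estimators, possibly randomized.

**Theorem 3.** *(a) For all $p\ge2$ and $n\ge1$,*
$$\inf_{\hat\lambda}\sup_{\rho\in\mathcal S_p}E\,\ell(\hat\lambda,\rho)\ge c\min\big\{1,\sqrt{p/n}\,(\log p)^{-1/4}\big\}.$$

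*(b) For all $\alpha,M>0$ and all sufficiently large $n$,*
$$\inf_{\hat\lambda}\sup_{\rho\in\mathcal R(\alpha,M)}E\,\ell(\hat\lambda,\rho)\ge c\,n^{-\alpha/(2\alpha+1)}\times\begin{cases}1,&\alpha\ge1/2,\\(\log n)^{-1/4},&\alpha<1/2.\end{cases}$$

The exponent $\alpha/(2\alpha+1)$ exceeds that of Wang and Xu (2015) exactly when $\delta>1/(4\alpha+1)$, although Theorem 2 does not use A2. Moreover, under A1 Hölder's inequality gives
$$\sum_{2^k\le l<2^{k+1}}|\rho_{jl}|^\delta\le M^\delta2^{k(1-\delta-\alpha\delta)}.$$
So for $\delta\ge1/(1+\alpha)$ and $M'$ large enough, their class equals $\mathcal R(\alpha,M)$, and Theorems 2 and 3 identify its optimal eigenvalue exponent. Their exponent in this range is at most $2\alpha/(4\alpha+5)$. At $\alpha=1$, for instance, $n^{-2/9}$ improves to $n^{-1/3}$ and no further.

### 3.4. Comparison with density matrix estimation

One might hope to reach these rates by applying Weyl's inequality to a better matrix estimator. In general this is impossible.

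**Theorem 4.** *(a) For $p\ge2$ and $n\ge p^2$,*
$$\inf_{\hat\rho}\sup_{\rho\in\mathcal S_p}E\|\hat\rho-\rho\|_2\ge c\,p^{3/4}n^{-1/2}.$$

*(b) For $\alpha>1/2$, $M>0$ and all sufficiently large $n$,*
$$\inf_{\hat\rho}\sup_{\rho\in\mathcal R(\alpha,M)}E\|\hat\rho-\rho\|_2\ge c\,n^{-\beta(\alpha)},\qquad\beta(\alpha)=\begin{cases}\dfrac{3\alpha+1}{4\alpha+8},&\alpha<1,\\[2mm]\dfrac{2\alpha+1}{4\alpha+5},&\alpha\ge1.\end{cases}$$

The difference $\alpha/(2\alpha+1)-\beta(\alpha)$ has the sign of $(2\alpha-1)(1-\alpha)$ in the first case, and of $\alpha-1$ in the second. It is therefore positive for every $\alpha>1/2$ other than $1$.

## 4. Least Favorable States

Theorem 3 uses two families of states $\rho^\theta$, indexed by a vector of signs $\theta$. In each family the signs create an eigenvalue that is absent from the average state $\rho^0=E_\theta\rho^\theta$.

**(i) A spike over a flat background.** Let $m<p$, $\xi_\theta=m^{-1/2}\sum_{j=1}^m\theta_je_j$ and $0<2\eta\le\gamma\le1/2$. Put
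$$\rho^\theta=(1-\gamma)e_0e_0^*+(\gamma-\eta)P_p/p+\eta\,\xi_\theta\xi_\theta^*.\tag{4.1}$$
The background spreads a fixed mass over $p$ levels. Condition A1 forbids this for large $p$ when $\alpha>1$, so a second family is needed.

**(ii) Two chains of coherent states on opposite sides of the origin.** For large $R$, let $d=\lfloor R/6\rfloor$ and $\mathcal A=\{R+6k:0\le k<d\}$. With signs indexed by $\mathcal A\cup(-\mathcal A)$, put
$$B^\theta=\sum_{a\in\mathcal A}(\psi_a\psi_a^*+\psi_{-a}\psi_{-a}^*)+\frac id\sum_{a,b\in\mathcal A}\theta_a\theta_{-b}(\psi_a\psi_{-b}^*-\psi_{-b}\psi_a^*),$$
$$\rho^\theta=(1-\gamma-2d\eta)e_0e_0^*+\gamma\sigma_{1/3}+\eta B^\theta.\tag{4.2}$$
The signs affect only the interference between the two chains. This interference is appreciable only when $\phi$ is within $O(1/R)$ of $\pi/2$, and the fringes then lie near $x=0$. A thermal state of bounded energy can therefore mask an eigenvector with about $R^2$ photons.

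## 5. Concluding Remarks

We have found the minimax exponent for the eigenvalues of a state under A1 and under a photon number cutoff. The estimator needs no knowledge of the decay exponent, and it never estimates an eigenvector.

Several questions remain. The upper and lower bounds differ by logarithms. For $\delta<1/(1+\alpha)$, condition A2 is a real restriction, and we have not determined the rate on that smaller class. We do not claim that Theorem 4 is sharp. The constants have not been optimized, and we have not studied finite sample performance numerically. Finally, lossy detectors and adaptively chosen phases fall outside the model considered here.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Write $H=EK_1$, $\lambda_j=\lambda_j(H)$ and $\mathcal V=E(K_1\otimes\bar K_1)$. We first analyze Step 1. Since $P(N>n)\le2/n$, we may suppose that infinitely many $K_k$ are available, at a cost of $2/n$ in the risk. The matrices $K_1,\ldots,K_N$ then form a Poisson process.

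Let $f$ be the distribution function with characteristic function $e^{-\varepsilon^2t^2/2}/(1+\varepsilon^2t^2)$. Its density is the convolution of a normal and a Laplace density. Hence $f$ is entire, and for real $x$ and $s$,
$$f'(x)\ge\frac c\varepsilon e^{-|x|/\varepsilon},\qquad|f'(x+is)|\le\frac C\varepsilon e^{-|x|/\varepsilon+s^2/(2\varepsilon^2)}.\tag{A.1}$$
Put $F(y)=\sum_jf(\lambda_j-y)$. The main step is to bound the noise in $\hat F$ by the local slope of $F$.

**Lemma 1.** *For every real $y$, $E\hat F(y)=F(y)$ and $\{\mathrm{Var}\,\hat F(y)\}^{1/2}\le C\varepsilon|F'(y)|$.*

**Proof.** *Integrability and mean.* Let $\Pi$ be a product of a Poisson$(s\nu)$ number of independent factors $I+itK_k/\nu$. Then
$$E\Pi=e^{istH},\qquad E(\Pi\otimes\bar\Pi)=\exp\big[s\{it(H\otimes I-I\otimes\bar H)+t^2\mathcal V/\nu\}\big].\tag{A.2}$$
For skew-Hermitian $X$ we have $\|e^{X+Y}-e^X\|_2\le e^{\|Y\|_2}-1$. So the trace in (A.2) with $s=1$ shows that a single randomly ordered term of (3.3) has mean $\mathrm{Tr}\,e^{itH}$ and variance at most
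$$p^2(e^{vt^2/\nu}-1).\tag{A.3}$$
The same holds for $Z(t)$, which is its conditional expectation. For $c_0\ge2$, Minkowski's inequality shows that $\hat F(y)$ is square integrable. Fourier inversion gives $E\hat F(y)=F(y)$.

*Variance expansion.* We use Theorem 1.1 of Last and Penrose (2011). For a square integrable function $\Phi$ of this Poisson process,
$$\mathrm{Var}\,\Phi=\sum_{k\ge1}\frac{\nu^k}{k!}\,E_A\big(E\,D_{A_1}\cdots D_{A_k}\Phi\big)^2.\tag{A.4}$$
Here $D_A\Phi$ is the change in $\Phi$ when the point $A$ is added, and $A_1,\ldots,A_k$ are independent copies of $K_1$.

Realize the random order in (3.3) by giving every point an independent uniform time in $[0,1]$. The operator $D_{A_1}\cdots D_{A_k}$ inserts the factors $itA_a/\nu$ at $k$ independent uniform times. Given these times, the products over the gaps are independent, and a gap of length $s$ contributes $e^{istH}$ in expectation. Duhamel's formula for derivatives of the exponential therefore gives
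$$E\,D_{A_1}\cdots D_{A_k}Z(t)=\nu^{-k}\,\partial_{s_1}\cdots\partial_{s_k}\mathrm{Tr}\exp\Big\{it\Big(H+\sum_as_aA_a\Big)\Big\}\Big|_{s=0}.$$
For fixed $A_1,\ldots,A_k$, (A.2) also gives $E|D_{A_1}\cdots D_{A_k}Z(t)|=O(|t|^ke^{vt^2/(2\nu)})$. We may thus integrate in $t$ to obtain
$$E\,D_{A_1}\cdots D_{A_k}\hat F(y)=\nu^{-k}\,\partial_{s_1}\cdots\partial_{s_k}\mathrm{Tr}f\Big(H+\sum_as_aA_a-y\Big)\Big|_{s=0}.$$
The derivative in $s_k$ is $\mathrm{Tr}\{f'(\cdot)A_k\}$. Apply Cauchy's formula to $f'$ and differentiate the resolvent. The mixed derivative becomes the sum, over the $(k-1)!$ orders of $A_1,\ldots,A_{k-1}$, of terms distributed as
$$T_k=\frac1{2\pi i}\oint f'(z-y)\,\mathrm{Tr}(GA_1GA_2\cdots GA_k)\,dz,\qquad G=(z-H)^{-1}.$$

*Localization.* For the rest of this proof, label the eigenpairs $(\lambda_j,u_j)$ so that $d_j=|\lambda_j-y|$ is nondecreasing. Put $G_j=\sum_{l\ge j}u_lu_l^*/(z-\lambda_l)$, so that $G_1=G$ and $G_{p+1}=0$. Then
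$$\mathrm{Tr}\prod_a(GA_a)=\sum_{j=1}^p\Delta_j(z),\qquad\Delta_j(z)=\mathrm{Tr}\prod_a(G_jA_a)-\mathrm{Tr}\prod_a(G_{j+1}A_a).$$
Replace $G_j$ by $G_{j+1}$ one factor at a time. This writes $\Delta_j$ as a sum of $k$ terms. Up to a cyclic relabeling, each has the form
$$(z-\lambda_j)^{-1}u_j^*A_1R_1A_2\cdots R_{k-1}A_ku_j,\qquad R_a\in\{G_j,G_{j+1}\}.$$
By independence,
$$E_A|u_j^*A_1R_1\cdots A_ku_j|^2=(u_j\otimes\bar u_j)^*\mathcal V(R_1\otimes\bar R_1)\cdots\mathcal V(u_j\otimes\bar u_j)\le v^k\prod_a\|R_a\|_2^2.$$

The poles of $\Delta_j$ are among the $\lambda_l$ with $l\ge j$. Put $r=\varepsilon\sqrt k$. Since $f'$ decays in horizontal strips, we may integrate the $j$th term over the boundary of
$$\Omega_j=\{z:|\mathrm{Im}\,z|\le r,\ |\mathrm{Re}\,z-y|\ge d_j-r\}.$$
This boundary is at distance at least $r$ from those poles, so $(E_A|\Delta_j|^2)^{1/2}\le kv^{k/2}r^{-k}$ on it. By (A.1),
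$$\int_{\partial\Omega_j}|f'(z-y)|\,|dz|\le C(1+\sqrt k)e^{k/2+\sqrt k}e^{-d_j/\varepsilon}\le C^ke^{-d_j/\varepsilon}.$$
With $W=\sum_je^{-d_j/\varepsilon}$, Minkowski's inequality gives $(E_A|T_k|^2)^{1/2}\le kC^kv^{k/2}r^{-k}W$. Substituting in (A.4),
$$\mathrm{Var}\,\hat F(y)\le W^2\sum_{k\ge1}\frac{k!}{k^k}\Big(\frac{C^2v}{\nu\varepsilon^2}\Big)^k\le W^2$$
once $c_0\ge2C$. Finally, $W\le C\varepsilon|F'(y)|$ by (A.1). ∎

Return to the decreasing order of the eigenvalues, and let $w=C\varepsilon\log(2p)$ with $C$ large. By (A.1), $F(y)\ge j-1/4$ for $y\le\lambda_j-w$, and $F(y)\le j-3/4$ for $y\ge\lambda_j+w$. At such points $y$, the indicator in (3.4) can differ from $1\{y<\lambda_j\}$ only if $|\hat F-F|\ge|F-j+1/2|$. Since $F$ is monotone with values in $[0,p]$, Markov's inequality and Lemma 1 give
$$E|\tilde\lambda_j-\lambda_j|\le2w+C\varepsilon\int_{|F-j+1/2|\ge1/4}\frac{|F'(y)|\,dy}{|F(y)-j+1/2|}\le C\varepsilon\log(2p).$$
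If $p^2n$ random permutations are used, (A.3) shows that $E|\hat F-F|$ increases by at most $C/\sqrt n$. As (3.4) integrates over $[0,1]$, the last bound still holds.

In Step 2 we may assume $g\le n$, since the theorem is trivial otherwise. Each group has mean error at most $b=C\sqrt{gv/n}\log(2p)$. A median errs by more than $sb$ only if at least half of the groups do. Hence
$$P\Big(\max_j|\hat\lambda_j-\lambda_j|>sb\Big)\le p\,(4/s)^{g/2},\qquad s\ge1.\tag{A.5}$$
As $g\ge\max(3,\log p)$, the right side is at most $(4e^2/s)^{3/2}$ for $s\ge4e^2$. Integrating in $s$ proves the theorem. ∎

### A.2. Proof of Theorem 2

(a) Write $P=P_p$ and $b=12\sqrt p$. The annihilation operator $\mathbf a$ preserves the range of $P$ and has norm at most $\sqrt p$ there. The normal ordering formula $e^{it\mathbf X_0}=e^{-t^2/4}e^{it\mathbf a^*/\sqrt2}e^{it\mathbf a/\sqrt2}$ and a phase rotation give
$$\|Pe^{it\mathbf X_\phi}P\|_2\le e^{-t^2/4+|t|\sqrt{2p}}\le e^{-t^2/8},\qquad|t|\ge b.\tag{A.6}$$

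We first show that every $p\times p$ matrix $A$ with $\|A\|_F\le1$ satisfies
$$\int_0^\pi\sup_x|h_A(x,\phi)|^2\,d\phi\le C\log(2p).\tag{A.7}$$
The argument follows the Fourier proof of the planar Kakeya maximal inequality (Bourgain (1991)). We have $\sup_x|h_A|\le\int|\chi_A|\,dt$ and $|\chi_A|\le\sqrt p\,\|Pe^{it\mathbf X_\phi}P\|_2$. The ranges $|t|\le p^{-1/2}$ and $|t|\ge b$ thus contribute at most $C$. By the Cauchy–Schwarz inequality, the remaining range contributes at most
$$\Big\{2\log(12p)\int|\chi_A|^2|t|\,dt\Big\}^{1/2}.$$
Now (A.7) follows from (2.1).

Next let $q(t)=(2b-|t|)_+-2(b-|t|)_+$, which equals $|t|$ for $|t|\le b$. Put $\kappa(y)=\frac12\int q(t)e^{ity}dt$. Each triangle function has a nonnegative Fourier transform, so $\int|\kappa|\le4\pi b$. Also $|\kappa|\le b^2$. Define $K^\circ=P\kappa(\mathbf X_\phi-x)P$. By (A.6), $\|K-K^\circ\|_2\le4e^{-18p}$, and therefore
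$$\|K\otimes\bar K-K^\circ\otimes\bar K^\circ\|_2\le C.$$

The norm of $E(K^\circ\otimes\bar K^\circ)$ is the supremum of $|E\,\mathrm{Tr}(BK^\circ AK^\circ)|$ over $\|A\|_F,\|B\|_F\le1$. At the cost of a factor $16$, we may take $A=\sum_ku_ku_k^*$ and $B=\sum_lw_lw_l^*$ positive semi-definite. Then
$$\begin{aligned}\mathrm{Tr}(BK^\circ AK^\circ)&=\sum_{k,l}\Big|\int\overline{w_l(y,\phi)}\,\kappa(y-x)\,u_k(y,\phi)\,dy\Big|^2\\&\le\int|\kappa(y-x)|h_A(y,\phi)\,dy\int|\kappa(y-x)|h_B(y,\phi)\,dy\\&\le(4\pi b)^2\sup_yh_A(y,\phi)\,\sup_yh_B(y,\phi).\end{aligned}$$
The last expression does not involve $x$, and $\phi$ is uniform under every state. By (A.7) its expectation is at most $Cp\log(2p)$. Theorem 1 completes the proof of (a).

(b) Apply (A.5) with $s=4e$ and $g\ge6\log n$, and sum over $p\le n$. With probability at least $1-1/n$, we have $|\hat\lambda_j^{(p)}-\lambda_j(\rho_p)|\le\varpi_p$ for all $j$ and all $p\le n$. The min-max principle gives
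$$\lambda_j(\rho)-\|\rho-\rho_p\|_2\le\lambda_j(\rho_p)\le\lambda_j(\rho),$$
and the first assertion follows. For the second, note that the loss is at most one and that $\|\rho-\rho_p\|_2\le\|\rho-\rho_p\|_1$. Then take $p=\lceil(n/\log^4n)^{1/(2\alpha+1)}\rceil$. ∎

### A.3. Preliminaries for the lower bounds

The next lemma is a conditional form of the standard second moment method for mixtures. See Bubeck, Chen, and Li (2020) for that method in quantum testing.

**Lemma 2.** *Let $\rho^\theta=\rho^0+\sum_{j<l}\theta_j\theta_lA^{jl}$ be a state for every $\theta\in\{-1,1\}^m$. Suppose that $\lambda_k(\rho^\theta)\ge\lambda_k(\rho^0)+\Delta$ for one index $k$ and all $\theta$. Let $\Gamma$ be the Gram matrix of the functions $h_{A^{jl}}$ in $L^2(d\mu/h_{\rho^0})$. If $n\|\Gamma\|_F\le c$, then every estimator has risk at least $\Delta/16$ at $\rho^0$ or at some $\rho^\theta$.*

**Proof.** We have
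$$\int\frac{h_{\rho^\theta}h_{\rho^{\theta'}}}{h_{\rho^0}}\,d\mu=1+\sum_{j<l}\theta_j\theta_lb_{jl}(\theta'),$$
where $b(\theta')$ is $\Gamma$ applied to the vector $(\theta'_j\theta'_l)_{j<l}$. For uniform signs, $E|b(\theta')|^2=\|\Gamma\|_F^2$. Hence $\Theta=\{\theta':|b(\theta')|\le2\|\Gamma\|_F\}$ has probability at least $3/4$.

The Hanson–Wright inequality (Rudelson and Vershynin (2013)) implies that $E\exp(\sum_{j<l}\theta_j\theta_lb_{jl})\le2$ whenever the Euclidean norm $|b|$ is below a universal constant. Let $\mathbb P_0$ be the law of the sample under $\rho^0$, and let $\mathbb P_1$ be the uniform mixture over $\Theta$. Then
$$\int\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2d\mathbb P_0\le\frac43\max_{\theta'\in\Theta}E_\theta\exp\Big\{n\sum_{j<l}\theta_j\theta_lb_{jl}(\theta')\Big\}\le4.$$
The Kullback–Leibler divergence is thus at most $\log4$, so $\int\min(d\mathbb P_0,d\mathbb P_1)\ge1/8$ (Tsybakov (2009, Lemma 2.6)). The risk at $\rho^0$ and the average risk over $\Theta$ therefore sum to at least $\Delta/8$. ∎

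The Frobenius norm is monotone on positive semi-definite matrices. To bound $\|\Gamma\|_F$ we may therefore enlarge the weight or the family of functions. We may also replace real or imaginary parts by the complex functions themselves, because the Gram matrices of the two parts sum to the real part of the complex Gram matrix.

To verify A1, put $\|A\|_{(R)}=\sup_l\sum_je^{(j+l)/R^2}|A_{jl}|$. For all $q\ge1$,
$$\|A-P_qAP_q\|_1\le e^{-q/R^2}\|A\|_{(R)}\le CR^{2\alpha}\|A\|_{(R)}\,q^{-\alpha}.\tag{A.8}$$
Multiples of $e_0e_0^*$ contribute nothing to A1. The terms $\gamma\sigma_{1/3}$ and $\gamma P_2$ contribute at most $C\gamma q^{-\alpha}$.

By Stirling's formula, a Poisson probability at $j$ with mean $s$ is at most $C(1+j)^{-1/2}e^{-(\sqrt j-\sqrt s)^2}$. Take $s=a^2/2$ and use $j\le a^2+(\sqrt{2j}-|a|)^2$. For $4\le R\le|a|\le2R$ we get
$$\omega_j(a):=e^{j/R^2}|\psi_{a,j}|\le CR^{-1/2}e^{-(\sqrt{2j}-|a|)^2/16}.\tag{A.9}$$
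Consequently,
$$\sum_j\omega_j(a)\le CR^{1/2},\qquad\sum_{a\in\mathcal A}\omega_j(a)+\int_R^{2R}\omega_j(a)\,da\le CR^{-1/2}.\tag{A.10}$$

For bounded $p$, Theorems 3(a) and 4(a) follow from the two states $P_2/2$ and $\mathrm{diag}(\frac12+\eta,\frac12-\eta)$ with $\eta=cn^{-1/2}$. Their $\chi^2$ divergence per observation is at most $4\eta^2$. We assume from now on that $p$ is large.

### A.4. Proof of Theorem 3

*Family (i).* Let $m=\lfloor p/L\rfloor$, where $L$ is a large universal constant. In (4.1),
$$\lambda_2(\rho^\theta)-\lambda_2(\rho^0)=\eta(1-1/m),\qquad h_{\rho^0}\ge\frac\gamma{2p}\sum_{j<p}e_j(x)^2.$$
The functions in Lemma 2 are $2\eta m^{-1}\mathrm{Re}\,g_{jl}$, where $g_{jl}=h_{e_je_l^*}$. Let $\Gamma'$ and $\Gamma''$ be the Gram matrices of $(g_{jl})_{1\le j,l\le m}$ for the weight $1/h_{\rho^0}$ restricted to $x^2\le3m$ and to $x^2>3m$, respectively.

Formula (2.2) with $\zeta=1/2$ gives $\sum_{j\le m}e_j(x)^2\le2^me^{-x^2/3}$. Hence
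$$\|\Gamma''\|_F\le\mathrm{Tr}\,\Gamma''\le\frac{2p}\gamma\int_{x^2>3m}\sum_{j\le m}e_j(x)^2\,dx\le\frac{Cm}\gamma.$$

Now put $r=e^{-1/m}$. For $x^2\le3m$, formula (2.2) gives
$$\sum_{j<p}e_j(x)^2\ge\mathcal M_r(x,x)-r^{p/2}\mathcal M_{\sqrt r}(x,x)\ge(c-Ce^{-L/2})\sqrt m,$$
with $c$ and $C$ free of $L$. Fix $L$ so that the bracket is positive. Then $\Gamma'\le C\gamma^{-1}\sqrt m\,\Gamma^\circ$, where $\Gamma^\circ$ is the Gram matrix in $L^2(\mu)$. Inserting the weights $r^{j+l+j'+l'}$ and summing over all nonnegative indices,
$$\|\Gamma^\circ\|_F^2\le e^4\iint\big|\mathcal M_{re^{i(\phi-\phi')}}(x,x')\big|^4\,d\mu(x,\phi)\,d\mu(x',\phi').$$
For $|\zeta|=r$, a Gaussian integral gives
$$\iint|\mathcal M_\zeta(x,x')|^4\,dx\,dx'=\frac1{2\pi(1-r^2)|1-\zeta^2|}.$$
The average of this over the angles is at most $Cm\log m$.

The Gram matrix of Lemma 2 therefore satisfies $\|\Gamma\|_F\le C\eta^2\sqrt{\log m}/(\gamma m)$. The lemma applies with
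$$\eta=\min\big\{\gamma/2,\ c\sqrt{\gamma p/n}\,(\log p)^{-1/4}\big\}.$$
Taking $\gamma=1/2$ proves (a).

For (b) with $\alpha<1/2$, take $p=\lceil n^{1/(2\alpha+1)}\rceil$. The states lie in $\mathcal S_p$, and
$$\|\rho^\theta-(1-\gamma)e_0e_0^*\|_1\le\gamma/p+\eta\le C\sqrt\gamma\,p^{-\alpha}.$$
For a small fixed $\gamma$, they and their average belong to $\mathcal R(\alpha,M)$. This proves (b) for $\alpha<1/2$.

*Family (ii).* Let $\alpha\ge1/2$. Take $R^2=n^{1/(2\alpha+1)}$ and $\eta=\gamma R^{-2\alpha}$ with $\gamma$ small and fixed, so that $2d\eta\le\gamma$. We check membership in the class, the eigenvalue gap, and the Gram condition in turn.

Write $B^\theta=\Psi J^\theta\Psi^*$, where $\Psi$ has columns $\psi_{\pm a}$, $a\in\mathcal A$. The $2d\times2d$ matrix $J^\theta$ has eigenvalues $2,1,\ldots,1,0$, and its average is $I$. Thus $B^\theta\ge0$. Also $\mathrm{Tr}B^\theta=2d$, because the inner products $\langle\psi_a,\psi_{-b}\rangle$ are real. By (A.10), $\|B^\theta\|_{(R)}\le C$. Hence (A.8) shows that $\rho^\theta$ and $\rho^0$ lie in $\mathcal R(\alpha,M)$ when $\gamma$ is small.

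Let $\tau=\rho^\theta-\eta B^\theta$ and $P=P_{\lfloor R^2/8\rfloor}$. Up to errors $O(e^{-cR^2})$ in spectral norm, $\tau$ is supported on the range of $P$, and by (A.9) $B^\theta$ is supported on its complement. Moreover,
$$\|\Psi^*\Psi-I\|_2\le2\sum_{k\ge1}e^{-9k^2}<10^{-3}.$$
By Weyl's inequality, for large $n$ the ordered spectrum of $\rho^\theta$ is within $\eta/100$ of that of $\tau\oplus\eta J^\theta$. The same holds for $\rho^0$ and $\tau\oplus\eta I$.

Successive eigenvalues of $\tau$ differ by a factor of at least three. So $(\eta,2\eta)$ contains an open interval of length $\eta/2$ that is free of them. If $k-1$ eigenvalues of $\tau$ lie above this interval, then $\lambda_k(\rho^\theta)\ge\lambda_k(\rho^0)+\eta/3$ for every $\theta$.

The functions in Lemma 2 are now $-2\eta d^{-1}\mathrm{Im}\,g_{ab}$, where $g_{ab}=h_{\psi_a\psi_{-b}^*}$. The thermal term gives $h_{\rho^0}\ge c\gamma e^{-x^2/2}$. Put $s=a+b\in[2R,4R]$ and $z=(a-b)/2\in[-R/2,R/2]$. By (2.3),
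$$g_{ab}=\pi^{-1/2}\exp\big\{-(x-z\cos\phi)^2-\tfrac14s^2\cos^2\phi-is\sin\phi\,(x-z\cos\phi)\big\}.$$
Integrating first in $x$ and then in $\phi$ gives
$$\begin{aligned}\int g_{ab}\,\bar g_{a'b'}\,e^{x^2/2}d\mu&=Ce^{-(s-s')^2/6}\int_0^\pi e^{-\kappa_1\cos^2\phi+i\kappa_2\sin\phi\cos\phi}\,\frac{d\phi}\pi\\&=Ce^{-(s-s')^2/6}\,e^{-\kappa_1/2}I_0\Big(\tfrac12\sqrt{\kappa_1^2-\kappa_2^2}\Big).\end{aligned}\tag{A.11}$$
Here $I_0$ is the modified Bessel function, and
$$\kappa_1=\frac{s^2+s'^2}4-\frac{(s-s')^2}6+z^2+z'^2-\frac23(z+z')^2\in[R^2,9R^2],$$
$$\kappa_2=\frac12(s+s')(z-z')-\frac16(s-s')(z+z'),\qquad|\kappa_2|\le5R^2.$$

If $|\kappa_2|\le\kappa_1/2$, use $I_0(t)\le Ce^t/\sqrt t$ for $t>0$. Otherwise use $|I_0(t)|\le e^{|\mathrm{Re}\,t|}$. In both cases the product of the last two factors in (A.11) has modulus at most $CR^{-1}e^{-c\kappa_2^2/R^2}$. Since $|\kappa_2|/R\ge2|z-z'|-|s-s'|/6$, the modulus of (A.11) is at most
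$$CR^{-1}\exp\big[-c\{(a-a')^2+(b-b')^2\}\big].$$
The matrix with entries (A.11) thus has Frobenius norm at most $Cd/R\le C$. It follows that
$$n\|\Gamma\|_F\le\frac{Cn\eta^2}{\gamma R^2}=C\gamma.$$
For small $\gamma$, Lemma 2 gives risk at least $\eta/48=\gamma n^{-\alpha/(2\alpha+1)}/48$. ∎

### A.5. Proof of Theorem 4

Let $m=\lfloor R^2/8\rfloor$, let $Q$ be the projection onto $e_1,\ldots,e_m$, and let $\xi_\theta$ be as in (4.1). We use states
$$\rho^\theta=c_*e_0e_0^*+\gamma(\tau+\lambda w_\theta w_\theta^*),\qquad w_\theta=u+it\xi_\theta.$$
Here $\tau\ge0$ has trace at most three, $0<\lambda,t\le1$, and $u$ is a real unit vector with $\|Qu\|\le1/2$. The constant $c_*$ normalizes the trace. It does not depend on $\theta$, and it is positive for small $\gamma$.

The entrywise imaginary part of $w_\theta w_\theta^*$ is $t(\xi_\theta u^*-u\xi_\theta^*)$. Applying it to $u$ shows that
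$$\|\rho^\theta-\rho^{\theta'}\|_2\ge\tfrac12\gamma\lambda t\,\|\xi_\theta-\xi_{\theta'}\|.\tag{A.12}$$

Let $\theta$ be uniform, and put $S(x)=E|\xi_\theta(x,\phi)|^2=h_{Q/m}$. With $r=e^{-1/m}$ we have $S\le Ch_{\sigma_r}\le C/R$, and also $E|\xi_\theta(x,\phi)|^4\le3S^2$. The average density is at least $\gamma h_\tau$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the mutual information $\mathcal I$ between $\theta$ and the sample satisfies
$$\mathcal I\le C\gamma n\lambda^2\Big\{\frac{t^2}R\int\frac{|u|^2}{h_\tau}\,d\mu+t^4\int\frac{S^2}{h_\tau}\,d\mu\Big\}.\tag{A.13}$$

A Hamming ball of radius $m/4$ has probability at most $e^{-m/8}$. By Fano's inequality, an estimator of $\theta$ comes within this distance with probability at most $8(\mathcal I+\log2)/m$. Apply this to the $\hat\theta$ that minimizes $\|\hat\rho-\rho^{\hat\theta}\|_2$. By (A.12), the minimax risk is at least $c\gamma\lambda t$ whenever $\mathcal I\le C\gamma R^2$, $\gamma$ is small, and $R$ is large. It remains to choose the parameters.

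*Part (a), and part (b) for $\alpha\ge1$.* Take $u=e_0$, $\lambda=1$ and $\tau=P_2+\kappa Q/m$ with $\kappa\le1$. Since $e_0^2/h_{P_2}=(1+2x^2)^{-1}$, (A.13) gives
$$\mathcal I\le C\gamma n(t^2/R+t^4/\kappa).$$
For (a), choose $R^2=p$, $\kappa=1$ and $t^2=R^3/n$. The states lie in $\mathcal S_p$, and $\mathcal I\le C\gamma R^2$ because $n\ge R^4$.

For (b), choose $R^{4\alpha+5}=n$, $\kappa=R^{2-2\alpha}$ and $t=R^{-2\alpha-1}$. Again $\mathcal I\le C\gamma R^2$. Also
$$\|\kappa Q/m+w_\theta w_\theta^*-e_0e_0^*\|_{(R)}\le CR^{-2\alpha},$$
so A1 holds for small $\gamma$ by (A.8). In both cases $t$ is the claimed rate.

*Part (b) for $1/2<\alpha<1$.* Put
$$R^{2\alpha+4}=n,\qquad D=R^\alpha,\qquad\lambda=D^{-2},\qquad t=\sqrt{D/R}.$$
Let $u$ be the normalized sum of the $\psi_a$ over $\mathcal A'=\mathcal A\cap[R+D/3,R+2D/3]$. By (A.9), $\|Qu\|\to0$. By (A.10), the numbers $e^{j/R^2}|(w_\theta)_j|$ have maximum at most $C(DR)^{-1/2}$ and sum at most $C(DR)^{1/2}$. Thus $\|w_\theta w_\theta^*\|_{(R)}\le C$.

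Take $\tau=\sigma_r+\tau'$, where
$$\tau'_{jl}=e^{-(j-l)^2D^2/(2R^2)}\,\frac1D\int_R^{R+D}\psi_{a,j}\psi_{a,l}\,da.$$
This is the mixture of coherent states centered at $(a\cos\vartheta,a\sin\vartheta)$, with $a$ uniform on $[R,R+D]$ and $\vartheta$ an independent $N(0,D^2/R^2)$ angle. By (A.9) and (A.10), $\|\tau'\|_{(R)}\le C(DR)^{-1}(R/D)=CD^{-2}$. Also $\|\sigma_r\|_{(R)}\le1/m\le CD^{-2}$. Hence A1 holds for small $\gamma$ by (A.8).

For each $a\in\mathcal A'$, the random center has planar density at least $cD^{-2}$ on the disc of radius $D/3$ about $(a,0)$. The function $h_{\tau'}(\cdot,\phi)$ is the density of the projection of this center in direction $\phi$, plus independent $N(0,1/2)$ noise. Therefore $h_{\tau'}\ge c/D$ wherever $|x-a\cos\phi|\le D/5$ for some $a\in\mathcal A'$. This region contributes at most $CD$ to $\int|u|^2/h_\tau\,d\mu$.

Outside this region, use
$$|u|^2\le C\sum_{a\in\mathcal A'}e^{-(x-a\cos\phi)^2},\qquad1/h_{\sigma_r}\le CRe^{Cx^2/R^2}.$$
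The contribution is at most $CDRe^{-cD^2}=o(1)$. Finally, $\int S^2/h_\tau\,d\mu\le C$. So (A.13) gives
$$\mathcal I\le C\gamma nD^{-2}R^{-2}=C\gamma R^2.$$
The resulting lower bound is of order $\lambda t=R^{-(3\alpha+1)/2}=n^{-(3\alpha+1)/(4\alpha+8)}$. ∎
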